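# The Price of Reward Penalties in Conservative Offline Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) algorithms often guard against poorly sampled actions by subtracting a penalty from the reward. This strategy is minimax optimal for the expected return, and the critic analyzed in CODAC applies it to risk-sensitive objectives. We prove that it is not optimal for these objectives. Let $N$ be the effective number of samples covering an optimal policy. We construct MDPs with at most three states in which, with constant probability, exact history-dependent planning in the penalized empirical MDP fails for *every* state-action penalty, even one tuned with knowledge of the true MDP. For large $N$, the regret is $\Omega(1/(\xi\sqrt N))$ for CVaR at level $\xi\le1/4$, $\Omega(N^{-1/3})$ for a quantile or trimmed mean, and $\Omega(N^{-1/4})$ for a fixed coherent risk measure. For a fixed horizon and boundedly many outcomes per unknown state-action pair, we match these bounds up to logarithms; for a single quantile, this also needs a density lower bound on the optimal return. Under the same conditions, confidence sets attain $1/\sqrt{\xi N}$ for CVaR and $N^{-1/2}$ for the others. Thus, reward penalties can square the sample complexity.

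## 1 Introduction

An offline learner cannot test an action that looks good by chance, so it must discount actions for which it has little data. The simplest way to do so is to subtract a penalty $c(s,a)$ from the reward and then plan as usual. For the expected return, this is minimax optimal up to logarithms, even when the data cover only one good policy [2, 3, 4].

Ma, Jayaraman, and Bastani [1] bring conservatism to distributional RL. Their algorithm, CODAC, is based on *conservative distribution evaluation* (CDE), which they show lowers every quantile of the Bellman target by the same amount $c(s,a)$. Thus, CDE is a reward penalty. They prove that it lower bounds all return quantiles, and hence objectives such as conditional value-at-risk (CVaR). Their error bound is governed by the least-sampled state-action pair. One might hope that a better penalty would give optimal rates under single-policy coverage, as it does for the mean.

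We show that no penalty does, and we determine what the best one achieves. The table gives the worst-case regret in terms of the effective sample size $N$ of an optimal policy.

| Objective | Best reward penalty (tight) | Confidence sets (upper bound) |
|---|---|---|
| CVaR at level $\xi\le1/4$, with $N\ge4/\xi^2$ | $1/(\xi\sqrt N)$ | $1/\sqrt{\xi N}$ |
| Distortion $G(\tau)=\min\{1,2\sqrt\tau\}$ | $N^{-1/4}$ | $N^{-1/2}$ |
| Trimmed mean | $N^{-1/3}$ | $N^{-1/2}$ |
| Single quantile | $N^{-1/3}$ | $N^{-1/2}$ |

These rates hold up to logarithms, for large $N$, a fixed horizon, and boundedly many outcomes per unknown pair. The last row assumes that the optimal return has density bounded below near the quantile. The first two rows are cases of one law: for regular concave distortions $G$ supported on the lower tail, the best penalty has regret of order $G(N^{-1/2})$.

The lower bounds hold for all penalties on the same dataset, so tuning the penalty with online rollouts cannot help. In our examples, a poorly sampled action is useful after a rare history and harmful after a common one. After the common history, its sampled outcomes fall at quantile levels that the objective ignores, so a moderate penalty has no effect. A penalty large enough to matter there also suppresses the action where it is useful.

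We prove two further limits. First, under the density assumption of [1], a nonnegative penalty that is conservative at every state can be forced to underestimate the median by order $N^{-1/3}$. Second, the usual penalty $\lambda/\sqrt{n(s,a)}$ has CVaR rate $N^{-1/3}$ even with the best $\lambda$, whereas $\lambda/n(s,a)$ has rate $N^{-1/2}$, under the conditions of the table.

**Related work.** The closest work is by Iwaki and Osogami [5]. They hypothesize that CODAC's uniform shift is too conservative and propose a penalty that depends on the quantile level, supported by concentration bounds and experiments. Our results prove that uniform shifts lose polynomial factors. We know of no earlier lower bound of this kind.

Other methods put pessimism outside the return. Wan, Li, and Wu [6] subtract a confidence width from the estimated risk of each policy, obtaining root-$N$ rates for Lipschitz risk functionals in contextual bandits. Wang et al. [7] subtract bonuses from expected utilities in a budget-augmented MDP. For the mean, subtracting a bonus from the value amounts to penalizing the reward; for risk measures, our results show that the placement affects the rate. Online, Wang, Kallus, and Sun [8] identify $\xi^{-1/2}$ as the information-theoretic dependence on the CVaR level. Our lower bound of $\xi^{-1}$ is larger because it constrains the method.

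Our examples use the known fact that optimal risk-sensitive policies depend on accumulated reward [9], and they are related in spirit to limits on what Markov rewards can express [10]. The confidence-set learner in the table follows Uehara and Sun [11], and we include it only for comparison.

## 2 Background

**Offline RL.** We consider a Markov decision process (MDP) with finitely many states and actions, initial state $s_0$, and horizon $T$. The available actions may depend on the state. At $(s,a)$, a reward $r\ge0$ and a next state are drawn independently from $R(\cdot\mid s,a)$ and $P(\cdot\mid s,a)$. Policies may be randomized and history-dependent. We assume that the return $Z^\pi=\sum_{t<T}r_t$ of every policy lies in $[0,1]$.

The dataset has a fixed number $n(s,a)\ge1$ of independent samples from each pair, and the empirical MDP uses their empirical laws $\hat R$ and $\hat P$. We write $n(s,a)=\infty$ if a pair's laws are known. The *effective sample size* $N_\pi$ is defined by
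$$\frac1{N_\pi}=\mathbb E^\pi\sum_{t<T}\frac1{n(s_t,a_t)}.$$
For example, if every count is at least $m$ times the expected number of visits under $\pi$, then $N_\pi\ge m/(|\mathcal S||\mathcal A|)$. An *$N$-covered instance* is an MDP together with counts totaling $O(N)$, such that some optimal policy has $N_{\pi^*}\ge N$.

**Distorted expectations.** Let $F_Z$ be the CDF of $Z$, and let $F_Z^{-1}(\tau)=\inf\{x:F_Z(x)\ge\tau\}$. A CDF $G$ on $(0,1)$, called a *distortion*, defines the objective $\Phi_G(Z)=\int F_Z^{-1}(\tau)\,dG(\tau)$. The *regret* of $\pi$ is $\sup_{\pi'}\Phi_G(Z^{\pi'})-\Phi_G(Z^\pi)$. If $\tau\sim G$, then $F_Z^{-1}(\tau)$ has CDF $G\circ F_Z$, so
$$\Phi_G(Z)=z-\int_{-\infty}^zG(F_Z(x))\,dx\qquad\text{whenever }G(F_Z(z))=1.\tag{1}$$

We study two classes of distortions.

- $G$ is a *$\theta$-tail measure*, for $\theta<1$, if it is continuous and concave, first reaches $1$ at some $\xi\le1/4$, and satisfies $G(\tau/2)\le\theta G(\tau)$ for $\tau\le\xi$. These objectives are coherent. Examples are $\mathrm{CVaR}_\xi$, with $G(\tau)=\min\{1,\tau/\xi\}$ and $\theta=1/2$, and $G(\tau)=\min\{1,2\sqrt\tau\}$, with $\theta=2^{-1/2}$.
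- $G$ is *$\tau_0$-trimmed*, for $\tau_0\in(0,1/2]$, if all its mass lies in $[\tau_0,1-\tau_0]$. Examples are single quantiles and trimmed means.

**Conservative distribution evaluation.** CDE fits the Bellman target in $p$-Wasserstein loss, with a linear term of weight $\alpha c_0(s,a)$. By [1, Lemma 3.4], this lowers every quantile of the target by
$$c(s,a)=|\alpha c_0(s,a)/p|^{1/(p-1)}\,\mathrm{sign}(c_0(s,a)).\tag{2}$$
Hence CDE computes the return $\tilde Z_c^\pi$ of the empirical MDP with rewards $r-c(s,a)$. We call a policy *$c$-optimal* if it maximizes $\Phi_G(\tilde Z^\pi_c)$. Allowing every real vector $c$ covers every choice of $\alpha$, $c_0$, and $p$.

## 3 Lower bounds for conservative distribution evaluation

We begin with evaluation. Assumption 3.2 of [1] asks that all returns have smooth CDFs with density at least $\zeta$. Under it, their Theorem 3.6 shows that a penalty $\Delta(s,a)\propto\zeta^{-1}n(s,a)^{-1/2}$ is conservative, and bounds its error by a maximum over pairs. Our first result says that this maximum cannot be replaced by an average over visited pairs.

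**Theorem 3.1.** *For large $N$, there is an $N$-covered instance with $T=2$ and one action, whose return from each state has a smooth density at least $1/2$ on $[0,1]$, such that the following holds with probability at least $1/3$. Every $c\ge0$ whose penalized quantiles lower bound the true quantiles at all states underestimates the median at $s_0$ by at least $N^{-1/3}/20$.*

The proof is in Appendix A.1. In this instance, $\max\Delta\asymp N^{-1/3}$, while $\mathbb E\sum_t\Delta(s_t,a_t)\asymp N^{-1/2}$.

Next, we turn to policy learning. Our two main theorems place no restriction on the penalty. It may be negative or nonconservative, and it may depend on both the dataset and the true MDP.

**Theorem 3.2.** *Let $G$ be a $\theta$-tail measure, and suppose that $N\ge N_0(\theta)$ and $G(N^{-1/2})\le1/2$. There is an $N$-covered instance with two states and $T=2$ such that, with probability at least $0.9$, for every $c$, every $c$-optimal policy has regret at least*
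$$\frac{1-\theta}{288}\,G(N^{-1/2}).$$

The proof is in Appendix A.2. For CVaR, regret $\epsilon$ therefore requires $\Omega(\xi^{-2}\epsilon^{-2})$ samples. For $G(\tau)=\min\{1,2\sqrt\tau\}$, it requires $\Omega(\epsilon^{-4})$ samples.

**Theorem 3.3.** *Let $G$ be $\tau_0$-trimmed, and suppose that $N\ge N_0(\tau_0)$. There is an $N$-covered instance with three states and $T=3$ such that, with probability at least $0.4$, for every $c$, every $c$-optimal policy has regret at least*
$$\frac{\tau_0^2}{2304}\,N^{-1/3}.$$
*This remains true if the planner maximizes a different $\tau_0$-trimmed objective, and if the law of the last reward is known.*

The proof is in Appendix A.3. Both theorems use history-dependent planning, since an unrestricted penalty can force any deterministic Markov policy. For penalties based on counts, the same bounds hold with Markov policies.

**Corollary 3.4.** *Restrict $c(s,a)$ to be an arbitrary function of $n(s,a)$ and $\sum_{a'}n(s,a')$. Then Theorems 3.2 and 3.3 hold on instances with two more states in which every policy is equivalent to a Markov policy.*

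Finally, we consider the exponent $p$ in (2). The choice $c_0=1/n$ gives $c=\lambda n^{-1/(p-1)}$. In particular, $p=3$ gives the usual confidence width, which has the same form as $\Delta$.

**Theorem 3.5.** *Let the objective be $\mathrm{CVaR}_\xi$ with $\xi\le1/4$, let $p\ge2$, and suppose that $\xi^2N\ge N_0(p)$. There is an $N$-covered instance with three states and $T=2$, in which all policies are Markov, such that the following holds with probability at least $0.9$. For every $\lambda\ge0$ and $c=\lambda n^{-1/(p-1)}$, every $c$-optimal policy has regret $\Omega_p\big((\xi^2N)^{-1/p}\big)$.*

The proofs are in Appendices A.4 and A.5.

The policy-learning bounds also hold with any fixed discount $\gamma\in(0,1)$. Multiply the reward at step $t$ by $\gamma^{T-1-t}$, and append a known absorbing state with zero reward. Each original state occurs at only one time step, so this just multiplies the regret by $\gamma^{T-1}$.

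## 4 Matching upper bounds

We now show that suitable penalties attain the policy-learning bounds. We need one assumption.

**Assumption 4.1.** For each pair with $n(s,a)<\infty$, the supports of $R(\cdot\mid s,a)$ and $P(\cdot\mid s,a)$ have at most $B$ points in total.

The instances of Theorems 3.2, 3.3, and 3.5 satisfy it with $B=4$, taking the last reward law in Theorem 3.3 as known. Below, $C$ denotes absolute constants, and
$$L=B\log\frac{2B|\mathcal S||\mathcal A|}{\delta},\qquad w(s,a)=\frac L{n(s,a)},\qquad\kappa=\frac LN.$$
All results in this section hold under Assumption 4.1, on a single event of probability at least $1-\delta$. The first says that a penalty of order $1/n$ is nearly conservative, with no density assumption.

**Lemma 4.2.** *Let $\eta\in(0,1/2]$ and $c\ge\min\{2,w/\eta\}$. For every policy $\pi$, every $x\in\mathbb R$, and every $b\in[0,1]$,*
$$F_{Z^\pi}(x)\le F_{\tilde Z_c^\pi}(x)+\sqrt{8\eta},\qquad\mathbb E(b-Z^\pi)_+\le\mathbb E(b-\tilde Z^\pi_c)_++C\eta\log(1/\eta).$$

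**Theorem 4.3.** *Suppose that $N_\pi\ge N$ and $\kappa\le1/(16T^2)$. Let $\hat\pi$ be any policy whose penalized objective is at least that of $\pi$, and let $D=\Phi_G(Z^\pi)-\Phi_G(Z^{\hat\pi})$.*

1. *Let $c=\min\{2,w/\sqrt\kappa\}$. For continuous concave $G$, we have $D\le CT\,G\big(\sqrt\kappa\log(1/\kappa)\big)$. For $\mathrm{CVaR}_\xi$, we have $D\le C\sqrt\kappa\log(1/\kappa)/\xi$.*
2. *Let $c=\min\{2,w/\kappa^{2/3}\}$. For $K$-Lipschitz $G$, we have $D\le CK\kappa^{1/3}$.*
3. *Let $\sigma=(T\kappa)^{1/3}<\tau/5$ and $c=2\cdot\mathbf 1\{w>\sigma^2/T\}$. If the penalized objective is the $(\tau-2\sigma)$-quantile, then $F^{-1}_{Z^{\hat\pi}}(\tau)\ge F^{-1}_{Z^\pi}(\tau-5\sigma)$.*
4. *For $\mathrm{CVaR}_\xi$ and $p\ge2$, a penalty $c=\lambda n^{-1/(p-1)}$ with $\lambda=\lambda(L,N,\xi,p)$ gives $D\le C\big(T+\log(1/\kappa)\big)(L\kappa/\xi^2)^{1/p}$.*

In part 3, the loss is at most $5\sigma/\zeta$ if $Z^\pi$ has density at least $\zeta$ between its $(\tau-5\sigma)$- and $\tau$-quantiles.

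For comparison, let $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Let $\mathcal C$ be the set of MDPs with returns in $[0,1]$ that satisfy $h^2(R'\otimes P',\hat R\otimes\hat P)\le w$ at every pair.

**Proposition 4.4.** *Suppose that $N_\pi\ge N$, and that the worst-case objective of $\hat\pi$ over $\mathcal C$ is at least that of $\pi$. If $v\mapsto G(v^2)$ is $K$-Lipschitz, then $\Phi_G(Z^\pi)-\Phi_G(Z^{\hat\pi})\le4K\sqrt\kappa$. If the objective is the $\tau$-quantile with $\tau>4\sqrt\kappa$, then $F^{-1}_{Z^{\hat\pi}}(\tau)\ge F^{-1}_{Z^\pi}(\tau-4\sqrt\kappa)$.*

We can take $K=2/\sqrt\xi$ for CVaR, $K=2$ for $\min\{1,2\sqrt\tau\}$, and $K=O(1)$ for a fixed trimmed mean. This completes the table. The proofs are in Appendices A.6–A.8.

## 5 Conclusion

We have determined the best rates that reward penalties can achieve for tail risk measures, trimmed means, and quantiles. For the objectives in the table, they are polynomially worse than the rates of confidence sets, so optimal rates require changing CDE's shift operator itself.

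Our results have several limits. The lower bounds concern a penalty that is held fixed while the planner compares policies. They do not cover penalties that vary with the candidate policy or the quantile level, or CODAC's neural implementation, which uses a different loss. Only the instance of Theorem 3.1 satisfies the density assumption of [1]. Finally, our upper bounds use $N$ to set the penalty, and we do not claim that their dependence on $T$ or $B$ is optimal.

## A Proofs

We describe the hard instances in convenient units and normalize at the end. Adding a constant to all rewards at one step changes no comparison, and rescaling the rewards rescales penalties and regrets. For a policy $u$, we write $F_u$ and $\tilde F_u$ for its true and penalized return CDFs.

### A.1 Proof of Theorem 3.1

Let $q=N^{-1/3}$. State $s_0$ pays $0$ and moves to $s_2$ with probability $q$, and otherwise to $s_1$. The reward at $s_1$ is uniform on $[0,1]$. The reward at $s_2$ is an equal mixture of this uniform law and a smooth density supported in $[1/2,1/2+q/20]$. The counts at $s_0,s_1,s_2$ are $3N$, $3N$, and $\lceil3qN\rceil$.

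The instance is $N$-covered, and all three returns have smooth densities at least $1/2$. The true CDF at $s_0$ equals $1/2-q/4$ at $x=1/2$, so the true median exceeds $1/2$.

Let $\hat F_i$ be the empirical reward CDF at $s_i$. The variable $\hat F_2(1/4+q/10)$ has mean $1/8+q/20$ and standard deviation $(1+o(1))q\sqrt{7/192}$. By the Berry–Esseen theorem, it is below $1/8$ with probability tending to
$$\Pr\big[\mathcal N(0,1)>\sqrt{192/7}/20\big]>0.39.$$
The true $1/8$-quantile at $s_2$ is $1/4$. On this event, conservativeness at $s_2$ therefore forces $c(s_2)\ge q/10$.

Let $\hat q$ be the empirical probability of moving to $s_2$. Since the other penalties are nonnegative, the penalized CDF at $s_0$ satisfies
$$\tilde F\big(\tfrac12-\tfrac q{20}\big)\ge(1-\hat q)\hat F_1\big(\tfrac12-\tfrac q{20}\big)+\hat q\,\hat F_2\big(\tfrac12+\tfrac q{20}\big)=\tfrac12+\tfrac q5+o_P(q).$$
Here, the sampling errors of $\hat q$ and $\hat F_1$ are $O_P(N^{-1/2})=o_P(q)$, and $\hat F_2(1/2+q/20)=3/4+o_P(1)$. Thus, with probability at least $1/3$ for large $N$, the penalized median is at most $1/2-q/20$ for all such $c$. ∎

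### A.2 Proof of Theorem 3.2

**The instance.** Let $q=1/(8\sqrt N)$. State $s_0$ has one action, which pays $X$ and moves to $s_1$. There, the agent chooses $a_0$ or $a_1$ and receives $Y$. We call $Y=-4$ a *failure*.

- $X=0,1,4$ with probabilities $q$, $1/2$, $1/2-q$.
- Action $a_0$ fails with probability $2/N$, and otherwise pays $0$.
- Action $a_1$ fails with probability $q$, and otherwise pays $0$ or $1$ with equal probability.

The counts are $3N$ at $s_0$, $3N$ for $a_0$, and $n_1=\lceil3qN\rceil$ for $a_1$. The normalized rewards are $X/9$ and $(Y+4)/9$. A policy is a vector $u=(u_0,u_1,u_4)$, where $u_x$ is the probability of $a_1$ given $X=x$.

Let $\epsilon_0=G(100/N)$. We have $q<\xi$, and $(100/N)/q\to0$. Iterating $G(\tau/2)\le\theta G(\tau)$ therefore gives, for $N\ge N_0(\theta)$,
$$5\epsilon_0\le(1-\theta)G(q)/4.\tag{3}$$
By concavity, $G$ is subadditive and is strictly increasing on $[0,\xi]$.

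**The true MDP.** Given $X=1$, either action has $Y\le0$ with probability at least $1/2$. So $F_u(1)\ge1/4$, and (1) applies with $z=1$.

Given $X\in\{1,4\}$, the return is below $1$ only after a failure, which is more likely under $a_1$. Hence some optimal policy has $u_1=u_4=0$. It takes $a_1$ with probability at most $q$, so $1/N_{\pi^*}\le2/(3N)+q/n_1\le1/N$.

The policy $(1,0,0)$ fails with probability at most $q^2+2/N\le100/N$. Its CDF is at most $100/N$ on $[-4,0)$ and at most $q/2+100/N$ on $[0,1)$. Its value is therefore at least $1-G(q/2)-5\epsilon_0$.

Call $u$ *bad* if $u_0\le1/2$ or $u_4=1$. In the first case, $F_u(0)\ge q(1-u_0/2)\ge3q/4$. In the second, $F_u(0)\ge q/2+(1/2-q)q\ge3q/4$. So a bad policy has value at most $1-G(3q/4)$. By concavity and (3), its regret is at least
$$G(3q/4)-G(q/2)-5\epsilon_0\ge\frac{G(q)-G(q/2)}2-5\epsilon_0\ge\frac{1-\theta}4G(q)\ge\frac{1-\theta}{32}G(N^{-1/2}).$$
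Dividing by $9$ gives the claimed bound. It remains to show that all $c$-optimal policies are bad.

**The dataset.** Let $\hat q$ be the empirical probability of $X=0$, and let $\hat\rho$ be the empirical failure probability when $a_0$ is always taken. Consider the following events:

1. Action $a_1$ has no sampled failure.
2. Action $a_0$ has a sampled failure, and $\hat\rho\le100/N$.
3. We have $\hat q\in[q/2,2q]$, and $X=1$ and $X=4$ each have empirical probability at least $1/4$.

The first fails with probability at most $n_1q\le3/64+q$. The second fails with probability at most $e^{-6}+1/50$, using Markov's inequality. The third fails with probability $o(1)$. For large $N$, all three hold with probability at least $0.9$.

**The penalized MDP.** Subtracting a common constant from all returns, we may assume that only $a_1$ is penalized, by some $c\in\mathbb R$. By (1) with $z=1$, always taking $a_0$ has penalized value at least
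$$v=1-G(\hat q)-5\epsilon_0.$$
We have $v>0$, since $G(\hat q)\le G(N^{-1/2})\le1/2$ and $5\epsilon_0\le1/8$.

*Case $c>3$.* Given $X=1$, the penalized return is at most $1$, so (1) applies with $z=1$. Given $X=0$, it is at most $0$ under $a_0$ and below $-2$ under $a_1$. If $u_0>1/2$, the penalized value is thus at most $1-G(\hat q)-2G(\hat q/2)$. This is below $v$, because
$$2G(\hat q/2)\ge2G(q/4)\ge G(q)/2>5\epsilon_0.$$
So every $c$-optimal policy has $u_0\le1/2$.

*Case $c\le3$.* Let $z=\max\{1,2-c\}$. Given $X=1$, the penalized return is at most $z$, so (1) applies with this $z$. Given $X=4$, action $a_1$ returns at least $4-c\ge z$, while $a_0$ returns $0$ with positive probability.

Suppose that $u$ is $c$-optimal with $u_4<1$, and let $u'$ be $u$ with $u_4$ set to $1$. Then $\tilde F_{u'}\le\tilde F_u$ on $(-\infty,z)$, with strict inequality on $[0,z)$. Hence $u'$ has penalized value at least $v>0$, which forces $\tilde F_{u'}(0)<\xi$. By right-continuity, $G(\tilde F_{u'})<G(\tilde F_u)$ on an interval to the right of $0$. So $u'$ is strictly better than $u$, a contradiction. Every $c$-optimal policy therefore has $u_4=1$. ∎

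### A.3 Proof of Theorem 3.3

**The instance.** Let $\beta=\tau_0/8$ and $q=\beta N^{-1/3}$, with $N$ large enough that $q\le\beta/2$. Three states are visited in order and pay $X$, $Y$, and $U$. Only the second state has a choice of action.

- $X=0,-1,-3$ with probabilities $1-\beta-q$, $\beta$, $q$.
- Under $a_0$, $Y=0,2,4$ with probabilities $1-2\beta$, $\beta$, $\beta$.
- Under $a_1$, $Y=4$ with probability $2\beta-q$, and otherwise $Y=-1$.
- $U$ is uniform on $(0,1)$.

Action $a_1$ has $n_1=\lceil4qN\rceil$ samples, and every other pair has $4N$. The normalized rewards are $(X+3)/9$, $(Y+1)/9$, and $U/9$. A policy is a vector $u=(u_0,u_1,u_3)$, where $u_j$ is the probability of $a_1$ given $X=-j$.

**The true MDP.** For $x\in[0,1]$, the conditional probability that the return is at most $x$ is as follows.

| | $a_0$ | $a_1$ |
|---|---|---|
| $X=0$ | $(1-2\beta)x$ | $1-2\beta+q$ |
| $X=-1$ | $1-2\beta$ | $1-2\beta+q$ |
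| $X=-3$ | $1-\beta$ | $1-2\beta+q$ |

Let $u^*=(0,0,1)$. On $[0,1]$, its CDF is affine, with intercept at most $2\beta$ and slope in $[1-4\beta,1]$. So for each $\tau\in[\tau_0,1-\tau_0]$, its $\tau$-quantile $x_\tau$ lies in $[6\beta,1)$. By the table, every policy satisfies
$$F_u(x)\ge F_{u^*}(x)+\tfrac12qu_0+q\beta u_1+\tfrac12q\beta(1-u_3)\qquad(x\in[0,1]).\tag{4}$$
Thus $u^*$ maximizes all these quantiles at once. Also, $1/N_{u^*}\le3/(4N)+q/n_1\le1/N$.

Call $u$ *good* if $u_0\le\beta$, $u_1\le1/2$, and $u_3\ge1/2$. If $u$ is not good, then (4) gives $F_u(x_\tau-q\beta/4)\ge\tau$ for all these $\tau$. Its normalized regret is then at least $q\beta/36=\tau_0^2N^{-1/3}/2304$. It remains to show that no good policy is $c$-optimal.

**The dataset.** By Hoeffding's inequality, with probability $1-o(1)$, the empirical probabilities of all values of $X$, and of $Y$ under $a_0$, are within $q/4$ of the truth.

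We also require the empirical probability of $Y=4$ under $a_1$ to be at least $2\beta+q$. Measured in standard deviations, this excess of $2q$ tends to $\beta\sqrt{8/(1-2\beta)}<0.19$. By the Berry–Esseen theorem, both requirements hold with probability at least $0.4$ for large $N$.

**The penalized MDP.** As before, assume that only $a_1$ is penalized, by $c\in\mathbb R$. Let $u$ be good. The event that $X=0$, action $a_0$ is taken, and $Y=0$ has empirical probability at least $1-4\beta-3q/2>1-\tau_0$. On this event, the return lies in $(0,1)$. Hence, for any $c$, the penalized quantiles of $u$ at levels in $[\tau_0,1-\tau_0]$ lie in $[0,1]$.

We now construct $u'$ with $\tilde F_{u'}\le\tilde F_u-q\beta/8$ on $[0,1]$.

*Case $c\le2$.* Given $X=-1$, the outcome $Y=4$ of $a_1$ returns $3-c+U>1$. So on $[0,1]$, the conditional CDF is at most $1-2\beta-q$ under $a_1$ and at least $1-2\beta-q/4$ under $a_0$. Setting $u_1=1$ lowers $\tilde F_u$ by at least $\frac\beta2\cdot\frac12\cdot\frac{3q}4$.

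*Case $c>2$.* Given $X=-3$, action $a_1$ returns at most $1-c+U<0$. So on $[0,1]$, the conditional CDF is $1$ under $a_1$ and at most $1-\beta/2$ under $a_0$. Setting $u_3=0$ lowers $\tilde F_u$ by at least $\frac q2\cdot\frac12\cdot\frac\beta2$.

The samples of $U$ are almost surely distinct, so every atom of the penalized return has mass at most $1/(4N)$. If the law of $U$ is known, there are no atoms. At $x=\tilde F_u^{-1}(\tau)$ and for large $N$, we therefore have
$$\tilde F_{u'}(x)\le\tau+\frac1{4N}-\frac{q\beta}8<\tau.$$
So $u'$ has a strictly larger penalized quantile than $u$ at every level in $[\tau_0,1-\tau_0]$. Thus $u$ maximizes no penalized $\tau_0$-trimmed objective. ∎

### A.4 Proof of Corollary 3.4

In either instance, replace the decision state by three copies, one for each value of $X$. State $s_0$ now pays $0$ and moves to the copy indexed by $X$, which pays $X+Y$. Give each copy the original counts. Policies and their true returns are unchanged, and each policy is now Markov. A count-based penalty takes the same values at all three copies.

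The copies have separate samples. In A.2, we used the absence of failures for $a_1$ and their presence for $a_0$ only given $X=4$. The overall failure probability $\hat\rho$ still has mean $2/N$. In A.3, we used the event for $a_1$ only given $X=-1$, and the event for $a_0$ holds at all copies with probability $1-o(1)$. Both proofs therefore apply with the same probabilities. ∎

### A.5 Proof of Theorem 3.5

**The instance.** Let $k=1/(p-1)$. Choose $b_p>0$ small enough that $(1-2^{-k})(280b_p^p)^{-k}\ge4$, and let $\epsilon=b_p(\xi^2N)^{-1/p}$. State $s_0$ pays $0$, has $4N$ samples, and moves to $s_L$ with probability $2\xi$ and otherwise to $s_H$.

- At $s_L$, action $a_0$ pays $1$ and has $m=\lceil6\xi N\rceil$ samples. Action $a_1$ pays $1-\epsilon$ and has $2m$ samples.
- At $s_H$, each action pays $4$ unless it fails, in which case it pays $0$. Action $a_0$ fails with probability $2/N$ and has $4N$ samples. Action $a_1$ fails with probability $\epsilon\xi$ and has $n_1=\lfloor1/(20\epsilon\xi)\rfloor$ samples.

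We normalize by dividing by $4$. When $\xi^2N$ is large,
$$\epsilon\le\frac12,\qquad\frac1{40\epsilon\xi}\le n_1\le m\le7\xi N,\qquad\frac{100}{\xi N}\le\frac\epsilon4.$$
Let $u_L$ and $u_H$ be the probabilities of $a_1$ at the two states.

**The true MDP.** Always taking $a_0$ is optimal by stochastic dominance. It has $N_{\pi^*}\ge N$ and value at least $1-2/(\xi N)\ge1-\epsilon/4$.

If $u_H=1$, then $F_u(0)\ge\epsilon\xi/2$. If $u_L\ge1/2$, then $F_u(1-\epsilon)\ge\xi$. In either case, (1) bounds the value by $1-\epsilon/2$, so the normalized regret is at least $\epsilon/16$.

**The penalized MDP.** Consider the event that $(s_H,a_1)$ has no sampled failure, $(s_H,a_0)$ has empirical failure probability in $(0,100/N]$, and $s_L$ has empirical probability in $[\xi,1)$. It fails with probability at most $1/20+e^{-8}+1/50+o(1)<0.1$.

Ignore the penalty at $s_0$, which is common to all policies. Let $z$ be the larger penalized reward at $s_L$. Then (1) applies with this $z$.

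*Case $\lambda n_1^{-k}\le1/2$.* All penalties are at most $1/2$, so $z\in[1/2,1]$. The better action at $s_L$ together with $a_1$ at $s_H$ has value $z$. Any policy with $u_H<1$ has positive mass at or below $0$, and hence a smaller value. So every $c$-optimal policy has $u_H=1$.

*Case $\lambda n_1^{-k}>1/2$.* The two penalties at $s_L$ differ by
$$\lambda m^{-k}(1-2^{-k})\ge\frac{1-2^{-k}}2(280\epsilon\xi^2N)^{-k}=\frac{1-2^{-k}}2(280b_p^p)^{-k}\epsilon\ge2\epsilon.$$
So at $s_L$, action $a_1$ has penalized reward $z$, and $a_0$ has at most $z-\epsilon$.

Since $4N\ge2m$, the pair $(s_H,a_0)$ is penalized no more than $(s_L,a_1)$. The policy using these two pairs falls below $z$ only after a failure, and then by at most $1$. Its value is at least $z-100/(\xi N)\ge z-\epsilon/4$. A policy with $u_L<1/2$ has $\tilde F_u(z-\epsilon)\ge\xi/2$, so its value is at most $z-\epsilon/2$. Hence every $c$-optimal policy has $u_L\ge1/2$. ∎

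### A.6 Concentration and proof of Proposition 4.4

We use two standard facts: total variation is at most $h$, and
$$\big|\sqrt{\mathbb E_\mu f}-\sqrt{\mathbb E_\nu f}\big|\le h(\mu,\nu)\qquad(0\le f\le1).\tag{5}$$

Let $\hat y$ be an empirical frequency with mean $y$. The Chernoff bound and the inequality $\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2$ give $\Pr[(\sqrt{\hat y}-\sqrt y)^2\ge t]\le2e^{-nt}$. Take a union bound over all support points, and use the subadditivity of $h^2$ over products. With probability at least $1-\delta$,
$$h^2(R\otimes P,\hat R\otimes\hat P)\le w\quad\text{at every pair}.$$
We work on this event from now on. Empirical outcomes lie in the true supports, so unpenalized empirical returns lie in $[0,1]$.

The next lemma is a form of the known chain inequality for Hellinger distance [12, 13]. We include a proof for completeness.

**Lemma A.1.** *Suppose that the one-step laws of two MDPs satisfy $h^2\le w'(s,a)$. Run the same policy in both, allowing it to stop before an outcome is drawn. Then the rollout laws satisfy $h^2\le4\,\mathbb E\sum_tw'(s_t,a_t)$, where the sum is over executed steps and the expectation is in the first MDP.*

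*Proof.* Let $\ell_t$ be the square root of the likelihood ratio of the second MDP to the first after $t$ steps, discarding singular parts. Then $\ell_{t+1}=\ell_ty$. Given the past and the current action, $\mathbb Ey^2\le1$ and $\mathbb Ey\ge1-w'_t/2$. After stopping, set $y=1$ and $w'_t=0$. With $m=\min\{\ell_t,2\}$, we have, conditionally,
$$\mathbb E(2-\ell_{t+1})_+^2\le\mathbb E(2-my)^2\le(2-m)^2+2mw'_t\le(2-\ell_t)_+^2+4w'_t.$$
Hence $\mathbb E(2-\ell_T)_+^2\le1+4\,\mathbb E\sum_tw'_t$. The claim follows from $(2-\ell)_+^2\ge1+2(1-\ell)$ and $h^2=2(1-\mathbb E\ell_T)$. ∎

To prove Proposition 4.4, note that $\mathcal C$ contains the true MDP. So the true objective of $\hat\pi$ is at least the worst-case objective of $\pi$ over $\mathcal C$.

Every MDP in $\mathcal C$ is within $h^2\le4w$ of the truth at each pair. By Lemma A.1, its rollout law under $\pi$ is within $h\le4\sqrt\kappa$ of the true one. Its return CDF $F'$ therefore satisfies
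$$\big|\sqrt{F'}-\sqrt{F_{Z^\pi}}\big|\le4\sqrt\kappa\qquad\text{and}\qquad|F'-F_{Z^\pi}|\le4\sqrt\kappa.$$
The first bound and (1) give the first claim. The second bound gives the quantile claim. ∎

### A.7 Proof of Lemma 4.2

Increasing $c$ increases both right-hand sides, so assume that $c=\min\{2,w/\eta\}$. Let $W$ be the accumulated penalty.

For $y\in(0,2]$, stop a rollout when the chosen pair would bring $W$ to at least $y$, before drawing its outcome. Every executed step has $w=\eta c$, so these steps have total $w$ less than $\eta y$. By Lemma A.1, the true and empirical stopped laws satisfy $h^2\le4\eta y$.

Let $\mu$ and $\hat\mu$ be these laws for $y=2$. Rollouts that complete with $W<y$ are unaffected by either stopping rule, so
$$h^2(\mu,\hat\mu)\le8\eta,\qquad\int_{\text{completed},\,W<y}\big(\sqrt{d\mu}-\sqrt{d\hat\mu}\big)^2\le4\eta y.\tag{6}$$
Every empirical continuation of a rollout stopped at threshold $2$ has penalized return at most $-1$.

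**First inequality.** It is trivial for $x<0$. For $x\ge0$, let $A_x$ be the event that the rollout is stopped or completes with unpenalized return at most $x$. Then
$$F_{Z^\pi}(x)\le\mu(A_x)\le\hat\mu(A_x)+\sqrt{8\eta}\le F_{\tilde Z_c^\pi}(x)+\sqrt{8\eta}.$$

**Second inequality.** On completed rollouts with unpenalized return $Z$, let $f=(b-Z)_+$ and $V=\min\{1,W\}$. On stopped rollouts, let $f=b$ and $V=1$. Then $0\le f\le1$, and
$$\mathbb E(b-Z^\pi)_+\le\mathbb E_\mu f,\qquad\mathbb E(b-\tilde Z^\pi_c)_+\ge\mathbb E_{\hat\mu}[(1+V)f].$$
The latter uses $f+W\ge(1+V)f$ on completed rollouts with $f>0$, and $b+1\ge2b$ on stopped ones. It therefore suffices to bound $\int(d\mu-(1+V)\,d\hat\mu)_+$.

Let $J=\lceil\log_2(1/\eta)\rceil$. For $x,x'\ge0$ and $V>0$, we have
$$x-(1+V)x'\le(1+1/V)(\sqrt x-\sqrt{x'})^2.$$
By (6), for each $j=0,\dots,J$, the set $\{2^{-j}\le V<2^{1-j}\}$ thus contributes at most $2^{j+1}\cdot4\eta\,2^{1-j}=16\eta$.

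The remaining rollouts complete with $W<\eta$. By (6) and Cauchy–Schwarz, they contribute at most $2\sqrt{4\eta^2}=4\eta$. The total is at most $16\eta(J+2)$. ∎

### A.8 Proof of Theorem 4.3

Write $\hat{\mathbb E}$ for expectation in the empirical MDP, and $\hat Z^\pi$ for the unpenalized empirical return. By the choice of $\hat\pi$,
$$D\le\big[\Phi_G(Z^\pi)-\Phi_G(\tilde Z_c^\pi)\big]+\big[\Phi_G(\tilde Z_c^{\hat\pi})-\Phi_G(Z^{\hat\pi})\big].\tag{7}$$
By Lemma A.1, the true and empirical rollout laws of $\pi$ satisfy $h^2\le4\kappa$.

For $c=\min\{2,w/\eta\}$, the accumulated penalty under $\pi$ has $\mathbb EW\le\kappa/\eta$ and $W\le2T$. So (5) gives $\hat{\mathbb E}W\le2\kappa/\eta+16T\kappa$. Since $T\kappa\le\sqrt\kappa/4$, the 1-Wasserstein distance $d_1$ satisfies
$$d_1(Z^\pi,\tilde Z^\pi_c)\le2\sqrt\kappa+\hat{\mathbb E}W\le6\sqrt\kappa+2\kappa/\eta.\tag{8}$$

Next, recall that $\mathrm{CVaR}_\xi(Z)=\max_b\{b-\mathbb E(b-Z)_+/\xi\}$, with the maximum attained at the $\xi$-quantile [14]. For a penalized return, this $b$ is at most $1$. If $b<0$, the penalized CVaR is negative and so is below the true one. Otherwise, Lemma 4.2 applies. Thus, whenever $c\ge\min\{2,w/\eta\}$,
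$$\mathrm{CVaR}_\xi(\tilde Z_c^{\hat\pi})-\mathrm{CVaR}_\xi(Z^{\hat\pi})\le\min\{1,\,C\eta\log(1/\eta)/\xi\}.\tag{9}$$

**Part 1.** Take $\eta=\sqrt\kappa$. By (8), for every $\xi\in(0,1]$,
$$\mathrm{CVaR}_\xi(Z^\pi)-\mathrm{CVaR}_\xi(\tilde Z_c^\pi)\le\min\{2T+1,\,8\sqrt\kappa/\xi\}.\tag{10}$$
Together with (7) and (9), this proves the CVaR bound.

A continuous concave $G$ can be written as $G(\tau)=\int\min\{1,\tau/\xi\}\,\nu(d\xi)$ for a probability measure $\nu$ on $(0,1]$, and then $\Phi_G=\int\mathrm{CVaR}_\xi\,\nu(d\xi)$ [15]. The right-hand sides of (9) and (10) are at most $CT\min\{1,\sqrt\kappa\log(1/\kappa)/\xi\}$. Integrating against $\nu$ proves the general bound.

**Part 2.** Take $\eta=\kappa^{2/3}$. The functional $\Phi_G$ is $K$-Lipschitz in $d_1$, so (8) bounds the first bracket in (7) by $8K\kappa^{1/3}$. By (1) and the first inequality of Lemma 4.2, the second bracket is at most $\sqrt8K\kappa^{1/3}$.

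**Part 3.** This penalty acts like the halting rule of [16]. Stop each rollout at its first penalized pair. For every policy, the executed steps have total $w$ at most $\sigma^2$. By Lemma A.1, the true and empirical stopped laws are within total variation $2\sigma$. Under $\pi$, Markov's inequality bounds the true probability of stopping by $T\kappa/\sigma^2=\sigma$.

Completed rollouts carry no penalty, and stopped rollouts have negative penalized return. Using the events $A_x$ as in A.7, we obtain
$$F_{Z^{\hat\pi}}\le F_{\tilde Z_c^{\hat\pi}}+2\sigma,\qquad F_{\tilde Z_c^\pi}\le F_{Z^\pi}+3\sigma.$$
It follows that
$$F^{-1}_{Z^{\hat\pi}}(\tau)\ge F^{-1}_{\tilde Z_c^{\hat\pi}}(\tau-2\sigma)\ge F^{-1}_{\tilde Z_c^\pi}(\tau-2\sigma)\ge F^{-1}_{Z^\pi}(\tau-5\sigma).$$

**Part 4.** Let $k=1/(p-1)$, $\epsilon=(L\kappa/\xi^2)^{1/p}$, $\eta=\xi\epsilon$, and $c=2(w/\eta)^k$. We may assume that $\epsilon\le1/2$, since the claim is otherwise trivial. Then $\eta\ge\xi\epsilon^{p/2}\ge\sqrt\kappa$. Since $k\le1$, we have $c\ge\min\{2,w/\eta\}$. So (9) bounds the second bracket in (7) by $C\epsilon\log(1/\kappa)$.

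For the first bracket, let $\Sigma=\sum_tw(s_t,a_t)$, which is at most $TL$. By (5), $\hat{\mathbb E}\Sigma\le2\kappa+8TL\kappa\le10TL\kappa$. By concavity, $W\le2T^{1-k}(\Sigma/\eta)^k$. Jensen's inequality then bounds the average of $W$ over its top $\xi$ fraction by
$$2T^{1-k}\left(\frac{10TL\kappa}{\eta\xi}\right)^k\le20T\epsilon.$$
Since CVaR is superadditive, $\mathrm{CVaR}_\xi(\tilde Z_c^\pi)\ge\mathrm{CVaR}_\xi(\hat Z^\pi)-20T\epsilon$. Finally, $\mathrm{CVaR}_\xi(Z^\pi)-\mathrm{CVaR}_\xi(\hat Z^\pi)\le2\sqrt\kappa/\xi\le2\epsilon$. Substituting these bounds into (7) proves the claim. ∎
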